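# DeepWalk Converges Before Its Walks Mix: Sharp Rates for Random-Walk-Based Vertex Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeepWalk is run with walks of a few dozen steps, yet its general convergence guarantees require walks long enough to mix. For the corpus this requirement is real. We prove that for the embeddings it is not. We consider SkipGram objectives with vertex biases and a clipped loss, on an arbitrary weighted undirected graph with $n$ vertices and in an arbitrary dimension $d$. Firstly, we show that an embedding that is optimal for $N\gtrsim n\log n$ walks of length $L\ge 2T$, with window size $T$, is also optimal for infinitely many infinitely long walks, up to an error of order $\sqrt{T/L}+\sqrt{Tnd/(NL)}$ times logarithmic factors. No spectral gap, mixing time or cover time appears. Secondly, we prove that both terms are necessary. Thirdly, we deduce a choice of $N$ and $L$ that is minimax optimal, up to logarithms, for a given computational cost. The proofs rest on a Harnack inequality valid for every reversible Markov chain and on a procedure for splicing embeddings.

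## 1 Introduction

DeepWalk [2] represents the vertices of a graph by vectors. It samples $N$ random walks of length $L$, records the pairs of vertices that occur within $T$ steps of each other, and fits a SkipGram model [3] to this corpus. Values such as $L=40$ and $T=10$ are used even on graphs with a million vertices.

Kloepfer, Aviles-Rivero and Heydecker [1] asked how quickly the embeddings converge as $N,L\to\infty$, and how $N$ and $L$ should be chosen. They show that the corpus converges, and pass to the embeddings by continuity. The error due to finite $L$ is $O(1/L)$, with a constant governed by the inverse spectral gap.

No argument that passes through convergence of the corpus can explain why short walks work. On two unequal cliques joined by an edge, the corpus stays far from its limit until $L$ is of order $n^2$ (Section 5.1). We show that the embeddings converge much earlier. Short walks give the wrong weights to different regions of the graph, but describe each region correctly, and an optimal embedding is nearly optimal on each region whatever its weight.

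**Contributions.** Let $\rho$ be the ratio of the largest to the smallest degree, so that $\rho\le n$ for simple graphs. Put $\ell=L-T$ and $K=N\ell$.

- We prove that the distribution of contexts around a vertex converges at rate $\sqrt{T\log(e\rho)/\ell}$, on average over the stationary distribution, on every undirected graph. (Theorem 1)
- We prove that optimal embeddings converge in objective value at the same rate. The dimension is arbitrary and the model need not fit the graph well. (Theorem 2)
- For finitely many walks we obtain the error bound
$$\log(e\rho)\sqrt{\frac{T}{\ell}}+\sqrt{\frac{Tnd\log(nK)}{K}},$$
and derive from it a rule for choosing $N$ and $L$. (Theorem 3, Corollary 1)
- We show that Theorems 1 and 2 are sharp up to constants, and that both terms of Theorem 3 are sharp up to logarithms. (Theorems 4 and 5)

## 2 Related Work

**Random-Walk Based Vertex Embeddings.** DeepWalk [2] and its successors, such as node2vec [4], combine random walks with word embedding models. Sajjad et al. [7] report similar classification performance for walks of lengths 10 and 80, and note that vertex frequencies change with the length. Our results explain how these two facts can coexist.

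**Theoretical Analyses of DeepWalk & Comparison to Our Work.** Qiu et al. [5] identified the limiting corpus, and ergodic limits are studied further in [8]. Qiu et al. [6] bound the error of the co-occurrence matrix in terms of the mixing time. The rates of [1] depend on the spectral gap. Their theorem on embeddings is qualitative, and assumes a bounded objective and a continuity property of the optimiser. Finer guarantees are known for random graphs such as block models [9, 10]. Our bounds hold on every undirected graph and do not involve mixing.

**Sources of the Methods.** It is known that the time-averaged law of a slowly mixing chain is *locally stationary*: the logarithm of its density varies slowly, on average over that same law [11, 12]. We need such an estimate on average over the stationary law, which may be concentrated where the walks rarely go. Lemma 1 supplies it. Its form is modelled on the Harnack inequality of Li and Yau [13], and its proof tracks entropy along a Schrödinger bridge [14]. Writing scores as squared distances is standard [15]. Integration over level sets is the device behind Cheeger's inequality, and sign patterns were used to control low-rank models in [16].

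## 3 Formal Description of the DeepWalk Algorithm

### 3.1 Generation of Corpus

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices and weights $w_{vc}\ge0$. Loops are allowed, and $G$ may be bipartite. Let $\deg(v)=\sum_c w_{vc}$, $P(v,c)=w_{vc}/\deg(v)$ and $\pi(v)\propto\deg(v)$. The operator $P$ is self-adjoint for $\langle f,g\rangle=\sum_v\pi(v)f(v)g(v)$. We write
$$\rho=\frac{\max\deg}{\min\deg},\qquad \Lambda=\log(e\rho),\qquad Q=\frac1T\sum_{r=1}^TP^r .$$
The letters $C$ and $c_0$ denote positive absolute constants.

The algorithm draws $N$ independent walks $(X^i_0,\dots,X^i_{L-1})$ from uniformly random starting vertices. With $\ell=L-T\ge1$ and the cost $K=N\ell$, the normalised co-occurrence matrix of [1] is
$$\hat\omega=\frac1{2TK}\sum_{i=1}^N\sum_{j=0}^{\ell-1}\sum_{r=1}^T\Big(\mathbf 1_{(X^i_j,X^i_{j+r})}+\mathbf 1_{(X^i_{j+r},X^i_j)}\Big).\tag{1}$$
Its limit as $N,L\to\infty$ is $\omega(v,c)=\pi(v)Q(v,c)$.

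The law of $X_t$ has density $h_t=P^th_0$ with respect to $\pi$, where $h_0=1/(n\pi)$. Put $h=\frac1\ell\sum_{j<\ell}h_j$. All these densities take values in $[\min h_0,\max h_0]$. Hence each has a ratio of maximum to minimum at most $\rho$, and each is at least $1/\rho$. Taking expectations in (1) gives the limit as $N\to\infty$ with $L$ fixed:
$$\omega_L(v,c):=\mathbb E\,\hat\omega(v,c)=\omega(v,c)\,\frac{h(v)+h(c)}2.\tag{2}$$

We call any symmetric probability distribution $\omega'$ on $V\times V$ a *corpus*. Its conditional distributions $\omega'(\cdot|v)$ are the *context distributions*. In particular $\omega(\cdot|v)=Q(v,\cdot)$.

### 3.2 Generation of Vertex Representation

An embedding $Z$ of dimension $d\ge1$ assigns to each vertex two vectors $z_v,y_v\in\mathbb R^d$ and two biases $b_v,b'_v\in\mathbb R$. There is no bound on their size. The *scores* are
$$s_{vc}=z_v\cdot y_c+b_v+b'_c ,$$
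and $s_v\in\mathbb R^V$ denotes a row of scores. As in [1], the objective for a corpus $\omega'$ has the form $F_{\omega'}(Z)=\sum_{v,c}\omega'(v,c)g_{vc}(Z)$. We assume the following throughout.

**Assumption 1.** *We have*
$$g_{vc}(Z)=\varphi\big(s_{vc}-A_v(s_v)\big)-A'_v(s_v),$$
*where $\varphi:\mathbb R\to[-B,0]$ is nondecreasing, and $A_v:\mathbb R^V\to\mathbb R$ and $A'_v:\mathbb R^V\to[0,\infty)$ are nondecreasing in each coordinate.*

This covers both usual objectives once the loss of an observed pair is clipped at $B$. Clipping takes the place of the boundedness assumption of [1].

- *Softmax:* $A_v(s)=\log\sum_ce^{s_c}$, $A'_v=0$, and $\varphi$ is the projection onto $[-B,0]$.
- *Negative sampling,* with $k$ samples from a fixed distribution $\nu$: $A_v=0$, $A'_v(s)=k\sum_c\nu(c)\log(1+e^{s_c})$, and $\varphi(x)=-\min\{B,\log(1+e^{-x})\}$.

We call $\hat Z$ an *$\varepsilon$-maximiser* for $\omega'$ if $F_{\omega'}(\hat Z)\ge\sup F_{\omega'}-\varepsilon$. Embeddings are not unique, so we follow [1] in comparing them by objective value. The *error* of $\hat Z$ is its shortfall on the limiting objective:
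$$\Delta(\hat Z)=\sup_ZF_\omega(Z)-F_\omega(\hat Z).$$

**Remark.** Biases can be absorbed into two extra coordinates. A maximiser among bias-free embeddings is therefore an $\varepsilon$-maximiser in our sense, where $\varepsilon$ is the gain in training objective from two more dimensions.

## 4 Theoretical Analysis

We treat the context distributions in Section 4.1, the embeddings for $N=\infty$ in Section 4.2, and finite $N$ in Section 4.3.

### 4.1 Convergence of Vertex Contexts

The first lemma says that a correlation between positive functions cannot grow faster than a power of time. The exponent does not depend on the chain.

**Lemma 1 (Integrated Harnack Inequality).** *Let $f,g>0$ each have a ratio of maximum to minimum at most $\rho$, and let $u(t)=\langle P^tf,g\rangle$. Then for all $t\ge0$,*
$$u(t)\ge\Big(1-\frac{4\log\rho}{t+1}\Big)\,u(t+2).$$

*Proof.* For a positive function $U$, let $\operatorname{Ent}U=P(U\log U)-PU\log PU$. We claim that, pointwise,
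$$PU\cdot PW-P(UW)\le2\,PW\cdot\operatorname{Ent}U+2\,PU\cdot\operatorname{Ent}W.\tag{3}$$
By homogeneity, assume $PU=PW=1$ at the vertex in question. Since $1-x\le2-2\sqrt x$, the left side is at most
$$P(\sqrt U-\sqrt W)^2\le2P(\sqrt U-1)^2+2P(\sqrt W-1)^2 .$$
Now (3) follows from $(\sqrt x-1)^2\le x\log x-x+1$.

Write $f_j=P^jf$ and $g_j=P^jg$. For $0\le j\le t$, apply (3) to $U=f_j$ and $W=g_{t-j}$, and integrate against $\pi$. The left side becomes $u(t+2)-u(t)$. The first term on the right becomes $2(J_j-J_{j+1})$, where
$$J_j=\langle f_j\log f_j,\ g_{t+2-j}\rangle .$$
Since $\langle f_j,g_{t+2-j}\rangle=u(t+2)$, every $J_j$ lies between $u(t+2)\log\min f$ and $u(t+2)\log\max f$. These terms therefore sum over $j$ to at most $2u(t+2)\log\rho$. The second terms obey the same bound by symmetry. Thus $(t+1)\big(u(t+2)-u(t)\big)\le4u(t+2)\log\rho$. ∎

From now on we use the notation
$$u(t)=\langle h_t,1/h\rangle,\qquad R(v,c)=\frac{h(c)}{h(v)},\qquad\beta=\frac{64T\Lambda}{\ell}.$$

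**Lemma 2 (Slow Variation of the Density).** *Suppose $\beta\le1$. Then*
$$\frac1\ell\sum_{i<T}u(i)\le\frac1\ell\sum_{i<T}u(\ell+i)\le\beta,\tag{4}$$
*and for $1\le r\le T$,*
$$\delta_r:=\langle P^rh,1/h\rangle-1=\frac12\sum_{v,c}\pi(v)P^r(v,c)\frac{(R-1)^2}{R}\le\beta.\tag{5}$$

*Proof.* Let $\ell\le t<\ell+T$, and let $i$ be an integer with $T\le i\le\ell/(16\Lambda)$. Then $\ell/2\le t-2i<\ell$. Applying Lemma 1 $i$ times gives
$$u(t-2i)\ge(1-8\Lambda/\ell)^i\,u(t)\ge u(t)/2.$$
There are at least $\ell/(32\Lambda)$ such $i$, while $\sum_{j<\ell}u(j)=\ell$. Hence $u(t)\le64\Lambda$, which proves the second inequality in (4).

The identity in (5) holds because $\pi(v)P^r(v,c)$ is symmetric and $(R-1)^2/R=R+1/R-2$. In particular $\delta_r\ge0$. Telescoping gives
$$P^rh-h=\frac1\ell\sum_{i<r}(h_{\ell+i}-h_i),\tag{6}$$
so $\delta_r=\frac1\ell\sum_{i<r}\big(u(\ell+i)-u(i)\big)\le\beta$. The first inequality in (4) is the statement $\delta_T\ge0$. ∎

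**Theorem 1 (Convergence of Contexts).** *For every graph and all $L>T$,*
$$\sum_v\pi(v)\,\big\|\omega_L(\cdot|v)-\omega(\cdot|v)\big\|_{\rm TV}^2\le\frac{64\,T\log(e\rho)}{L-T}.$$

*Proof.* We may assume $\beta\le1$. Fix $v$, and let $\mathbb E_v$ denote the average over $c\sim Q(v,\cdot)$. By (2), $\omega_L(c|v)=Q(v,c)(1+R)/(1+\mathbb E_vR)$. Therefore
$$\big\|\omega_L(\cdot|v)-\omega(\cdot|v)\big\|_{\rm TV}=\frac{\mathbb E_v|R-\mathbb E_vR|}{2(1+\mathbb E_vR)}\le\frac{\mathbb E_v|R-1|}{1+\mathbb E_vR}.\tag{7}$$
By Cauchy–Schwarz and $x/(1+x)^2\le1/4$, the square of the right side is at most $\frac14\mathbb E_v[(R-1)^2/R]$. Average over $v$ and use (5). ∎

### 4.2 Convergence of Vertex Representations

Theorem 1 does not make $F_{\omega_L}$ close to $F_\omega$, because the two objectives weight the vertices differently. We now show that a maximiser is insensitive to this difference.

Let $\mathcal T$ be the class of functions $V\times V\to[0,1]$ of either of the forms
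$$-\frac1B\,\varphi\big(s_{vc}-A_v(s_v)\big)\qquad\text{or}\qquad\frac{1+\operatorname{sgn}(x_v-x_c)}2,$$
where $s$ is the score matrix of a $d$-dimensional embedding and $x\in\mathbb R^V$.

**Lemma 3 (Splicing).** *Let $\omega'$ be a corpus whose marginal $p'$ is positive. Put $a=\pi/p'$ and $\tilde\omega(v,c)=a(v)\omega'(v,c)=\pi(v)\omega'(c|v)$, and define*
$$\operatorname{dev}(\omega')=\sup_{\xi\in\mathcal T}\Big|\sum_{v,c}(\tilde\omega-\omega)(v,c)\,\xi(v,c)\Big|\le1 .$$
*Then every $\varepsilon$-maximiser $\hat Z$ for $\omega'$ satisfies*
$$\Delta(\hat Z)\le6B\operatorname{dev}(\omega')+\varepsilon\max a .$$

*Proof.* Fix any embedding $Z$, and let $D_{vc}=g_{vc}(Z)-g_{vc}(\hat Z)$. After a change of biases, scores can be written as
$$s_{vc}=-\tfrac12|z_v-y_c|^2+\bar b_v+\bar b'_c .$$

For $S\subseteq V$, build an embedding $Z^S$ as follows. Vertices outside $S$ take their parameters $(z,y,\bar b,\bar b')$ from $\hat Z$. Vertices in $S$ take them from $Z$, with both vectors translated by one common long vector. Scores within $S$ are then those of $Z$, and scores within $V\setminus S$ are those of $\hat Z$. Scores of pairs separated by $S$ tend to $-\infty$ with the translation.

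For a long enough translation, each row $v\in S$ is thus entrywise at most the corresponding row of $Z$, so $A_v$ and $A'_v$ do not increase. It follows that $g_{vc}(Z^S)\ge g_{vc}(Z)$ if $c\in S$, and $g_{vc}(Z^S)\ge g_{vc}(Z)-B$ otherwise. The same comparison with $\hat Z$ holds for rows $v\notin S$. Since $F_{\omega'}(Z^S)\le F_{\omega'}(\hat Z)+\varepsilon$, we obtain
$$\sum_{v\in S}\sum_c\omega'(v,c)D_{vc}\le B\,\omega'\{(v,c)\text{ separated by }S\}+\varepsilon .$$
Take $S=\{a>t\}$ and integrate over $0\le t\le\max a$. This gives
$$\sum_{v,c}\tilde\omega(v,c)D_{vc}\le B\sum_{v,c}\omega'(v,c)\,|a(v)-a(c)|+\varepsilon\max a.\tag{8}$$

Because $\omega'$ is symmetric, the sum on the right equals $2\sum\tilde\omega(v,c)\operatorname{sgn}(a(v)-a(c))$. Because $\omega$ is symmetric, this expression vanishes when $\tilde\omega$ is replaced by $\omega$. It is therefore at most $4\operatorname{dev}(\omega')$.

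Finally, $\omega$ and $\tilde\omega$ have the same first marginal, so the terms $A'_v$ cancel in $\sum(\omega-\tilde\omega)D$. That sum is hence at most $2B\operatorname{dev}(\omega')$. Adding it to (8) bounds $F_\omega(Z)-F_\omega(\hat Z)$ as claimed. ∎

**Theorem 2 (Convergence of Vertex Representations).** *For every graph, every dimension and all $L>T$, each $\varepsilon$-maximiser $\hat Z$ for $\omega_L$ satisfies*
$$\Delta(\hat Z)\le48B\sqrt{\frac{T\log(e\rho)}{L-T}}+2\rho\varepsilon .$$

*Proof.* We have $\operatorname{dev}(\omega_L)\le\sum_v\pi(v)\|\omega_L(\cdot|v)-\omega(\cdot|v)\|_{\rm TV}$, and (2) gives $a\le2/h\le2\rho$. Apply Lemma 3 and Theorem 1. ∎

### 4.3 Convergence Rates for Finitely Many Walks

Two further estimates are needed. The first says that few vertices are strongly under-sampled. It is what keeps $\rho$ out of the sampling error.

**Lemma 4 (Under-Sampled Vertices).** $\sum_v1/h(v)\le2n$.

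*Proof.* Jensen's inequality gives $1/h_{2j}\le P^j(1/h_j)$, so $\langle h_0,1/h_{2j}\rangle\le\langle h_j,1/h_j\rangle=1$. The function $h$ is at least half the average of the $h_{2j}$ with $2j<\ell$. By convexity, $\langle h_0,1/h\rangle\le2$, which is the claim. ∎

The second concerns contexts that precede their vertex in the walk. Their law is
$$\overleftarrow P_{j,r}(v,c):=\mathbb P(X_j=c\mid X_{j+r}=v)=P^r(v,c)\,\frac{h_j(c)}{h_{j+r}(v)} .$$

**Lemma 5 (Backward Contexts).** *If $\beta\le1$, then*
$$\Theta:=\frac1{\ell T}\sum_{j<\ell}\sum_{r=1}^T\sum_v\pi(v)\frac{h_{j+r}(v)}{h(v)}\,\big\|\overleftarrow P_{j,r}(v,\cdot)-P^r(v,\cdot)\big\|_1\le4\sqrt{\beta\log\rho}.$$

*Proof.* Let $\Phi(x)=x\log(x/\min h_0)$, so that $0\le\Phi(h_t)\le h_t\log\rho$. The relative entropy of $\overleftarrow P_{j,r}(v,\cdot)$ with respect to $P^r(v,\cdot)$ is $[P^r\Phi(h_j)-\Phi(h_{j+r})](v)/h_{j+r}(v)$. Pinsker's inequality, Cauchy–Schwarz and (5) give $\Theta^2\le2(1+\beta)\max_rI_r$, where
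$$I_r=\frac1\ell\sum_{j<\ell}\big\langle P^r\Phi(h_j)-\Phi(h_{j+r}),\,1/h\big\rangle .$$

Write $\frac1\ell\sum_{j<\ell}\Phi(h_j)=\chi h$, where $0\le\chi\le\log\rho$. Then $\frac1\ell\sum_{j<\ell}\Phi(h_{j+r})\ge\chi h-\frac1\ell\sum_{i<r}\Phi(h_i)$. By self-adjointness and (4),
$$I_r\le\big\langle\chi,\ hP^r(1/h)-1\big\rangle+\beta\log\rho .$$
By (6),
$$hP^r(1/h)-1\le\Big[hP^r(1/h)+\frac{P^rh}h-2\Big]+\frac1\ell\sum_{i<r}\frac{h_i}h .$$
The bracket is an average of $R+1/R-2$, so it is nonnegative, and its mean under $\pi$ is $2\delta_r\le2\beta$. The last term is nonnegative with mean at most $\beta$. Hence $I_r\le4\beta\log\rho$, and the lemma follows. ∎

We can now prove the main result.

**Theorem 3 (Convergence Rate in $N$ and $L$).** *For every graph and all $N$, $d$ and $L>T$, there is an event $\mathcal E$ of probability at least $1-ne^{-N/(16n)}$ such that any $\varepsilon$-maximiser $\hat Z$ for $\hat\omega$ satisfies*
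$$\mathbb E\big[\Delta(\hat Z)\mathbf 1_{\mathcal E}\big]\le CB\left(\log(e\rho)\sqrt{\frac T{L-T}}+\sqrt{\frac{Tnd\log(nK)}K}\right)+4\rho\varepsilon .$$

*Proof.* **Step 1: the event $\mathcal E$.** Let $Y$ count the visits of one walk to $v$ before time $\ell$, so that $\mathbb EY=\ell\pi(v)h(v)$. The Markov property and the uniform start give
$$\mathbb EY^2\le2\,\mathbb EY\cdot\mathbb E[Y\mid X_0=v]\le2n(\mathbb EY)^2.$$
By Fact A of the Appendix, the total count over the $N$ walks is below half its mean with probability at most $e^{-N/(16n)}$. Let $\mathcal E$ be the event that this happens at no vertex.

On $\mathcal E$, the marginal $\hat p$ of $\hat\omega$ is at least $\pi h/4$, so $a=\pi/\hat p\le4/h\le4\rho$. By Lemma 3 it remains to bound $\mathbb E[\operatorname{dev}(\hat\omega)\mathbf 1_{\mathcal E}]$. Since $\operatorname{dev}\le1$, we may assume $\beta\le1$.

**Step 2: a finite class of test functions.** Round the functions of the first form in $\mathcal T$ down to multiples of $1/K$, and call the resulting class $\mathcal T'$. This changes $\operatorname{dev}$ by at most $1/K$. We claim that for nonempty $U\subseteq V$,
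$$\log\#\{\xi|_{U\times U}:\xi\in\mathcal T'\}\le C|U|\,d\log(nK).\tag{9}$$
Functions of the second form contribute at most $|U|^{|U|}$ restrictions. For the first form, regard $b_v-A_v(s_v)$ as a free variable. Since $\varphi$ is monotone, a rounded value is determined by comparing $s_{vc}-A_v(s_v)$ with at most $K$ fixed thresholds. The restriction is thus determined by the signs of at most $K|U|^2$ quadratic polynomials in $2|U|(d+1)$ variables. Fact B gives (9).

**Step 3: pairs with very different densities.** Call $(v,c)$ *near* if $\frac12\le R(v,c)\le2$, and *far* otherwise. On $\mathcal E$, far pairs contribute at most $\sum_{\rm far}\big(4\hat\omega(v,c)/h(v)+\omega(v,c)\big)$ to $\operatorname{dev}$. By (2), the expectation of this quantity is $\sum_{\rm far}\omega\,(3+2R)$. On far pairs $3+2R\le8|R-1|$. By Cauchy–Schwarz and (5), the expectation is therefore at most
$$8\sum\omega\,|R-1|\le8\sqrt{2\beta(1+\beta)}\le16\sqrt\beta .$$

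Put $\xi'=\xi\mathbf 1_{\rm near}$. The contribution of near pairs is $\sum\hat\omega\psi$, where
$$\psi(v,c)=a(v)\Big(\xi'(v,c)-\sum_{c'}Q(v,c')\xi'(v,c')\Big).$$
Let $\Psi$ be the deterministic set of all such functions, as $\xi$ ranges over $\mathcal T'$ and $a$ ranges over its possible values on $\mathcal E$. Each $a(v)$ has at most $2TK\le2K^2$ possible values. For a kernel $H$, write $H\psi(v)=\sum_cH(v,c)\psi(v,c)$. Every $\psi\in\Psi$ satisfies
$$Q\psi=0,\qquad|\psi(v,c)|\le4/h(v).$$

Expand $\sum\hat\omega\psi$ using (1). Centre each term $\psi(X_j,X_{j+r})$ by subtracting $P^r\psi(X_j)$, and each term $\psi(X_{j+r},X_j)$ by subtracting $\overleftarrow P_{j,r}\psi(X_{j+r})$. This gives $\sum\hat\omega\psi=M(\psi)+M'(\psi)$, where $M$ collects the centred terms and $M'$ the subtracted ones.

**Step 4: the term $M'$.** The forward terms sum to zero over $r$, because $Q\psi=0$. In the backward terms, replace $\overleftarrow P_{j,r}$ by $P^r$. The change is bounded, uniformly in $\psi$, by a random variable of mean $2\Theta$.

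After this replacement, the terms with $j+r=t$ sum to zero whenever $T\le t\le\ell$. Every other position $t$ of a walk contributes at most $4T/h(X_t)$ before normalisation, which has mean $4Tu(t)$. By (4),
$$\mathbb E\max_{\psi\in\Psi}|M'(\psi)|\le2\Theta+4\beta .$$

**Step 5: the term $M$.** For $k\in\mathbb Z$, let $V_k=\{2^k\le h<2^{k+1}\}$ and $U_k=V_{k-1}\cup V_k\cup V_{k+1}$. For nonempty $V_k$, let $\Psi_k$ consist of the functions $\psi(v,c)\mathbf 1_{v\in V_k}$ with $\psi\in\Psi$. These are bounded by $2^{2-k}$. A near pair with $v\in V_k$ has $c\in U_k$, so (9) gives
$$\log(2|\Psi_k|)\le C|U_k|\,d\log(nK).$$

Divide the centred terms into $2T^2$ groups according to their direction, the value of $r$, and the residue of $j$ modulo $T$. Reveal the walks one at a time, forwards in time for a forward group and backwards in time for a backward group. Since $r\le T$, the terms of each group are martingale differences. For a function in $\Psi_k$, a term vanishes unless its first argument lies in $V_k$, and that argument is revealed before the second.

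The expected number of terms with first argument in $V_k$, over all groups, is $2TKp_L(V_k)$. Here $p_L=\pi\,(h+Qh)/2$ is the marginal of $\omega_L$. Fact C for each group, followed by Cauchy–Schwarz over the groups, gives
$$\mathbb E\max_{\psi\in\Psi_k}|M(\psi)|\le2^{2-k}\sqrt{\frac{2T\,p_L(V_k)\log(2|\Psi_k|)}K}.$$
By (5) and Lemma 4,
$$\sum_k2^{-k}p_L(V_k)\le\langle h+Qh,1/h\rangle\le3,\qquad\sum_k2^{-k}|U_k|\le7\sum_v\frac1{h(v)}\le14n .$$
Since $M$ is linear, summing over $k$ with Cauchy–Schwarz yields
$$\mathbb E\max_{\psi\in\Psi}|M(\psi)|\le C\sqrt{Tnd\log(nK)/K}.$$
Adding the bounds from Steps 2–5 and using Lemma 5 proves the theorem. ∎

**Corollary 1 (Choice of Hyperparameters).** *If $16\,n\log(nK)\le N\le32\,nd\log(nK)$, then $\mathbb P(\mathcal E)\ge1-1/K$ and*
$$\mathbb E\big[\Delta(\hat Z)\mathbf 1_{\mathcal E}\big]\le CB\log(e\rho)\sqrt{\frac{Tnd\log(nK)}K}+4\rho\varepsilon .$$

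*Proof.* Substitute $T/\ell=TN/K$ in Theorem 3. ∎

By Theorem 5 below, no other division of the cost with $L\ge2T$ improves this worst-case rate by more than logarithmic factors. Neither does any other way of processing the walks. The heuristic of [1], which minimises a bound for the corpus, takes $N\propto K^{2/3}$. For the embeddings, about $\log(nK)$ to $d\log(nK)$ walks per vertex suffice at any budget.

## 5 Examples and Lower Bounds

### 5.1 The Corpus Converges Later Than the Embeddings

Join cliques of sizes $k$ and $2k$ by one edge, where $k\ge3$. Then $\rho\le3$. The smaller clique has probability $1/3$ at time zero and $1/5+o(1)$ under $\pi$. Since $h_t\le3$, a given step crosses the bridge with probability $O(k^{-2})$. Hence
$$\|\omega_L-\omega\|_{\rm TV}\ge\tfrac2{15}-o(1)\qquad\text{whenever }L=o(n^2).$$
Yet the error in Theorem 2 is $O(B\sqrt{T/\ell}+\varepsilon)$, uniformly in $n$.

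### 5.2 Optimality of the Rates

Both lower bounds use *threshold objectives*. Given numbers $\nu_{vc}\ge0$, take $\varphi(x)=-B\mathbf 1_{x<0}$, $A_v=0$ and $A'_v(s)=B\sum_c\nu_{vc}\mathbf 1_{s_c\ge0}$. Assumption 1 holds, and for a corpus with marginal $p'$,
$$F_{\omega'}(Z)=-B+B\sum_vp'(v)\sum_c\big(\omega'(c|v)-\nu_{vc}\big)\mathbf 1_{s_{vc}\ge0}.\tag{10}$$

**Theorem 4 (Necessity of the Walk-Length Term).** *Let $T\le\ell$ and $\rho_0\ge e$. There is a weighted graph with $\rho\le\rho_0$ on which*
$$\sum_v\pi(v)\big\|\omega_L(\cdot|v)-\omega(\cdot|v)\big\|_{\rm TV}\ge c_0\min\Big\{1,\sqrt{T\log\rho_0/\ell}\Big\}.$$
*For $d=n$ and a suitable threshold objective, the error of every maximiser for $\omega_L$ equals $B$ times the left side.*

*Proof.* Let $k=\min\{\log\rho_0,\ell/T\}$ and $m=\lceil100\sqrt{k\ell}\rceil$. Choose $\lambda\in[k/(2m),k/m]$ with $e^\lambda$ rational. For $x\in\mathbb Z_{2m}$, let $|x|$ be its cyclic distance from $0$, and create a layer of $n_x\propto e^{\lambda|x|}$ vertices. Join consecutive layers completely, with weights $1/(n_xn_{x+1})$.

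Vertices in layer $x$ have degree $2/n_x$, so $\rho=e^{\lambda m}\le\rho_0$. All layers have equal stationary mass, and $h_0\propto e^{\lambda|x|}$. The layer of the walk moves as a simple random walk $S_j$ taken modulo $2m$. Hence $h(x)=\frac1\ell\sum_{j<\ell}\mathbb Eh_0(x+S_j)$, and $H=\log h$ is $\lambda$-Lipschitz. The bounded differences inequality gives $\log\mathbb Ee^{\lambda|S_j|}\le\lambda\sqrt j+\lambda^2j/2$, so
$$|H-\log h_0|\le\lambda\sqrt\ell+\lambda^2\ell/2\le\lambda m/8 .$$

Let $D(s)$ be the average of $|H(x+s)-H(x)|$ over $x$. For $\log h_0$, the corresponding average at $s=m$ is at least $\lambda m/2$. Thus $D(m)\ge\lambda m/4$. Subadditivity gives $D(m)\le(m/s)D(s)+\lambda s$ for $s>0$, and therefore
$$D(s)\ge\lambda|s|/8\qquad\text{for }|s|\le m/8.\tag{11}$$

Let $S,S'$ be independent copies of $S_r$, with $r$ uniform on $\{1,\dots,T\}$. Let $\mathcal A$ be the event $|S|,|S'|\le6\sqrt T$. Since $\lambda\sqrt T\le1/100$, we have $Qh\le2h$, and on $\mathcal A$ both $h(x+S)$ and $h(x+S')$ are at least $h(x)/2$. By the equality in (7), the total variation distance at layer $x$ is at least
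$$\frac{\mathbb E|h(x+S)-h(x+S')|}{12\,h(x)}\ge\frac1{24}\,\mathbb E\big[|H(x+S)-H(x+S')|\,\mathbf 1_{\mathcal A}\big].$$
Averaging over $x$ and using (11) gives at least $\frac\lambda{192}\mathbb E[|S-S'|\mathbf 1_{\mathcal A}]$.

We have $\mathbb E(S-S')^2=T+1$ and $\mathbb E(S-S')^4\le12T^2$, so Hölder's inequality gives $\mathbb E|S-S'|\ge\sqrt{T/12}$. Since $\mathbb P(\mathcal A^c)\le4e^{-18}$, Cauchy–Schwarz gives $\mathbb E[|S-S'|\mathbf 1_{\mathcal A}]\ge\sqrt T/4$. As $\lambda\ge c_0\sqrt{k/\ell}$, the first claim follows.

For the second, let $\nu_{vc}$ be the midpoint of $\omega_L(c|v)$ and $\omega(c|v)$. With $d=n$ all score matrices are available. By (10), a maximiser for $\omega_L$ makes the wrong choice for $\omega$ at every pair where the two conditional probabilities differ. Each such choice costs $\frac B2\pi(v)|\omega_L(c|v)-\omega(c|v)|$. ∎

**Theorem 5 (Necessity of the Sampling Term).** *Let $T\le\ell$ and $N\ge1$, and let $d\ge2$ divide $n$. There are a threshold objective and a finite family of graphs with $n$ vertices and $\rho=1$ with the following property. Any procedure that computes a $d$-dimensional embedding $\hat Z$ from the walks has, on one of these graphs,*
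$$\mathbb E\,\Delta(\hat Z)\ge c_0B\min\big\{1,\sqrt{Tnd/K}\big\}.$$

*Proof.* We use Assouad's method. Split $V$ into blocks of size $d$. Give each unordered pair of distinct vertices in a block a sign $\zeta_{vc}=\pm1$. Fix $0<\kappa\le1/2$. Let $\Gamma_\zeta$ be the block-diagonal matrix with off-diagonal entries $(1+\kappa\zeta_{vc})/d$ within blocks and with zero row sums. Put $P_\zeta=I+\alpha\Gamma_\zeta$, where $\alpha=1/(20T)$. This matrix is symmetric and stochastic. The subscript $0$ will refer to $\zeta=0$.

Within a block, let $J$ be the matrix with all entries $1/d$. Entrywise, $|\Gamma_\zeta|,|\Gamma_0|\le2(I+J)$ and $|\Gamma_\zeta-\Gamma_0|\le\kappa(I+J)$. Since $J^2=J$, the off-diagonal entries of $\Gamma_\zeta^i-\Gamma_0^i$ are at most $i4^i\kappa/(2d)$ in absolute value. For $r\le T$ and distinct $v,c$ in a block, the binomial expansion gives
$$\zeta_{vc}\,(P_\zeta^r-P_0^r)(v,c)\ge\frac{r\alpha\kappa}d\big(1-2(e^{4r\alpha}-1)\big)\ge\frac{r\alpha\kappa}{2d}.$$
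Hence $\zeta_{vc}(Q_\zeta-Q_0)(v,c)\ge\kappa/(80d)$.

Set $\nu_{vc}=Q_0(v,c)$ for these pairs and $\nu_{vc}=1$ for all others. To make the graphs connected, mix each $P_\zeta$ with the same small multiple of the uniform kernel, small enough that the margin remains at least $\kappa/(100d)$. Use the resulting matrices as edge weights.

In dimension $d$, arbitrary scores can be realised within each block, and the blocks can be translated far apart. The best sign pattern in (10) is therefore attainable. Each pair for which $\mathbf 1_{s_{vc}\ge0}$ differs from $\mathbf 1_{\zeta_{vc}=1}$ adds at least $B\kappa/(100nd)$ to the error.

Flipping one sign changes two rows of the transition matrix, each by a $\chi^2$-distance of at most $C\alpha\kappa^2/d$. The walks are stationary and make at most $2K$ steps in total. The relative entropy between the two laws of the data is thus at most $CK\kappa^2/(Tnd)$. Take $\kappa$ to be a small constant times $\min\{1,\sqrt{Tnd/K}\}$, so that this is at most $1/2$.

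By Pinsker's inequality, for uniformly random $\zeta$ each sign is guessed wrongly with probability at least $1/4$. There are at least $nd/4$ signs, so the expected error, averaged over $\zeta$, is at least $B\kappa/1600$. ∎

## 6 Conclusion

Under Assumption 1, the walk length that DeepWalk needs is set by the window size and the logarithm of the degree ratio, however slowly the graph mixes. With a logarithmic number of walks per vertex, the embeddings attain the minimax rate for a given cost, up to logarithmic factors.

The results concern near-maximisers of the objective and do not show that gradient methods find them. The splicing argument uses both the biases and the clipping, and Lemma 1 uses reversibility. Unclipped objectives in low dimension, and directed graphs, are therefore not covered.

## Appendix: Extended Mathematical Results

We state the known results used in the proof of Theorem 3.

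**Fact A (Maurer [17]).** *If $Y_1,\dots,Y_N$ are independent and nonnegative, then for $x>0$,*
$$\mathbb P\Big(\sum_iY_i\le\sum_i\mathbb EY_i-x\Big)\le\exp\Big(-\frac{x^2}{2\sum_i\mathbb EY_i^2}\Big).$$

**Fact B (Warren [18], in the form given in [19]).** *A family of $m\ge p$ polynomials of degree at most $D$ in $p$ real variables realises at most $(8eDm/p)^p$ sign patterns in $\{-,0,+\}^m$.* For $m<p$ there are trivially at most $3^p$ patterns.

**Fact C (Maximal Inequality).** *Consider $m$ martingales started at zero, with a common filtration and a finite horizon. Suppose their increments all vanish outside a common predictable set of $\tau$ steps. Suppose also that each increment lies, conditionally on the past, in an interval of length $2b$. Then their final values satisfy*
$$\mathbb E\max_i|M_i|\le b\sqrt{2\,\mathbb E\tau\,\log(2m)}.$$

*Proof.* Hoeffding's lemma gives $\mathbb E\exp(\pm\lambda M_i-\lambda^2b^2\tau/2)\le1$. Summing over $i$ and the sign, and applying Jensen's inequality, gives $\lambda\,\mathbb E\max_i|M_i|\le\log(2m)+\lambda^2b^2\,\mathbb E\tau/2$. Optimise over $\lambda>0$. ∎
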